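\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\conv}{conv}

\title{The boundary of the Blaschke--Santal\'o diagram for the volume, the diameter, and the Cheeger constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the pairs formed by the diameter and the Cheeger constant of a convex body of unit volume in $\R^m$. We determine the lower boundary of this diagram for every $m\ge2$. Each of its points corresponds to a single body up to rigid motions, which, apart from the ball, is bounded by a belt of constant mean curvature and two cones. We deduce the exact asymptotics of this boundary at both ends. We also prove that the upper boundary is strictly increasing in every dimension, which was known only in the plane. The reason is that the Cheeger constant is strictly subharmonic under volume-preserving linear maps.
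\end{abstract}

\section{Introduction and main results}

Fix $m\ge2$. We write $\mathcal K^m$ for the class of convex bodies of $\R^m$ and $\mathcal K^m_1$ for those of volume $1$. The Cheeger constant of $K\in\mathcal K^m$ is
\[
h(K):=\inf\left\{\frac{P(E)}{|E|}:\ E\subset K,\ |E|>0\right\},
\]
where $P$ is the perimeter and $|\cdot|$ the volume; see \cite{Leonardi} for a survey. Exactly one set attains the infimum \cite{AC}, and it is called the Cheeger set of $K$. Kawohl and Lachand-Robert \cite{KLR} described it in the plane, and most sharp inequalities for $h$ rest on their description. In higher dimensions, comparable information is available only for special classes, such as bodies of revolution \cite{BP}.

A Blaschke--Santal\'o diagram records all the inequalities that hold between three shape functionals. Several planar diagrams involving $h$ were solved by Ftouhi, Masiello and Paoli \cite{FMP}. The triplet formed by the area, the diameter $D$ and $h$ is among those for which they identify no part of the boundary. Fattah \cite{Fattah} recently studied this triplet in all dimensions, that is, the set
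\[
\mathcal D_m:=\{(D(K),h(K)):\ K\in\mathcal K_1^m\}.
\]
Throughout the paper, $n:=m-1$ and $\omega_k$ is the volume of the unit ball of $\R^k$. The ball of volume $1$ has diameter $d_0:=2\omega_m^{-1/m}$ and Cheeger constant $h_0:=m\omega_m^{1/m}$. For $x\ge d_0$, let
\[
f(x):=\min\{h(K):K\in\mathcal K_1^m,\ D(K)=x\},\qquad
g(x):=\max\{h(K):K\in\mathcal K_1^m,\ D(K)=x\}.
\]
By \cite[Theorem 1.2]{Fattah}, these functions are continuous and $\mathcal D_m$ is the region between their graphs. The same theorem states that $f$ is strictly increasing, that $f'_+(d_0)=0$, and that $c_mx^{1/n}\le f(x)\le g(x)\le C_mx^n$ with sharp exponents. It gives the strict monotonicity of $g$ only for $m=2$. That proof uses Ftouhi's result that $h$ has no local maximizer in $\mathcal K_1^2$ \cite[Proposition 4.10]{Ftouhi}, and both properties are left open in \cite{Fattah} for $m\ge3$.

Our first result removes the restriction on the dimension.

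\begin{theorem}[The upper boundary]\label{thm:upper}
Let $m\ge2$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The Cheeger constant has no local maximizer in $\mathcal K_1^m$, and $g$ is strictly increasing. More precisely, for $x\ge d_0$ and $\lambda>1$,
\[
g(\lambda x)\ge\left(\frac{\lambda^2+n\lambda^{-2/n}}{m}\right)^{1/(7m^2)}g(x)>g(x).
\]
\item One has
$\displaystyle\lim_{x\to+\infty}\frac{g(x)}{x^n}=\frac{\omega_n}{2^{n-1}}$ and
$\displaystyle\liminf_{x\to d_0^+}\frac{g(x)-h_0}{x-d_0}\ge\frac{h_0}{d_0}$.
\end{enumerate}
\end{theorem}

In particular, $\mathcal D_m$ is horizontally convex in every dimension. We obtain (i) by showing that $T\mapsto h(TK)$ is strictly subharmonic on the symmetric space $SO(m)\backslash SL(m)$, see Proposition~\ref{prop:sub}. The closest result is due to Faifman and Polterovich. They prove that $t\mapsto h(e^{tA}K)$ is log-convex for symmetric $A$ when $m=2$, and conjecture the same for all $m$ \cite[Proposition 2.19 and Conjecture 2.20]{FP}. We do not prove their conjecture: our inequality is averaged over the directions $A$, but it has a strictly positive gain.

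Our second result computes $f$. To state it, we introduce a family of bodies of revolution. For $(s,z)\in(0,1)\times(0,1]$, set
\begin{equation}\label{eq:u}
\rho:=\frac sz,\quad \theta:=1-\frac{1-z^n}{n^2},\quad
u(r):=\begin{cases}
\min(r,s),&0\le r\le\rho,\\[2pt]
s\bigl(\theta\, r/\rho+(1-\theta)(r/\rho)^{1-n}\bigr),&r\ge\rho.
\end{cases}
\end{equation}
The function $u$ is continuous and nondecreasing, and it takes the value $1$ at a single point $R=R(s,z)>\rho$. On $[0,R)$ we define the slopes
\[
\tau(r):=\frac{u(r)}{\sqrt{1-u(r)^2}},\qquad \sigma(r):=\max\bigl(\tau(r),\tau(s)\bigr).
\]
With coordinates $(\xi,\xi')\in\R\times\R^n$, they generate the convex bodies
\[
C_{s,z}:=\Bigl\{|\xi'|\le R,\ |\xi|\le\int_{|\xi'|}^R\tau\,dr\Bigr\}
\ \subset\
K_{s,z}:=\Bigl\{|\xi'|\le R,\ |\xi|\le\int_{|\xi'|}^R\sigma\,dr\Bigr\}.
\]
The boundary of $K_{s,z}$ consists of two cones tangent to a belt $\{|\xi'|\ge\rho\}$. For $z<1$, the belt is a piece of an unduloid if $m\ge3$ and a pair of circular arcs if $m=2$. The body $C_{s,z}$ is obtained by rounding the two tips with spheres of radius $1$. The axial length and the volume of $K_{s,z}$ are
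\[
L(s,z):=2\int_0^R\sigma\,dr,\qquad V(s,z):=2\omega_n\int_0^Rr^n\sigma\,dr.
\]

\begin{theorem}[The lower boundary]\label{thm:lower}
Let $m\ge2$. For every $s\in(0,1)$, there is exactly one $z=z(s)\in(0,1)$ such that $P(C_{s,z})=n|C_{s,z}|$, that is,
\begin{equation}\label{eq:z}
\int_0^R\frac{r^{n-1}\,(1-r\,u(r))}{\sqrt{1-u(r)^2}}\,dr=0.
\end{equation}
Write $K_s,L_s,V_s$ for the corresponding body, length and volume.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The map $s\mapsto x(s):=L_sV_s^{-1/m}$ is an increasing homeomorphism from $(0,1)$ onto $(d_0,+\infty)$, and
\[
f(x(s))=n\,V_s^{1/m}.
\]
Up to rigid motions, $V_s^{-1/m}K_s$ is the only minimizer for $f(x(s))$.
\item The function $f$ is of class $C^1$ on $[d_0,+\infty)$, and $0<xf'(x)/f(x)<1/n$ for $x>d_0$. The ratio $f(x)/x^{1/n}$ decreases strictly to $n(\omega_n/m)^{1/n}$.
\item As $\delta\to0^+$,
\[
\frac{f((1+\delta)d_0)}{h_0}-1\sim
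\begin{cases}
\delta^2/2,&m=2,\\
\delta^2/\log(1/\delta),&m=3,\\
\gamma_m\,\delta^{(m+1)/2},&m\ge4,
\end{cases}
\]
where
\[
\gamma_m:=\frac{4n\,\omega_n\,\eta_*}{m(m+1)\,\omega_m}\Bigl(\frac12+\frac{n-1}{n-2}\,\eta_*\Bigr)^{-n/2},
\qquad \eta_*:=\frac{mz_*}{n}-1>0,
\]
and $z_*\in(0,1)$ is the root of $z^m+(n^2-1)z=n^3/m$.
\end{enumerate}
\end{theorem}

Assertion (ii) gives the best constant in the inequality
\[
h(K)>(m-1)\left(\frac{\omega_{m-1}\,D(K)}{m\,|K|}\right)^{1/(m-1)},
\]
which is $m-1$ times the constant in \cite[Lemma 3.2]{Fattah}. Assertion (iii) sharpens the identity $f'_+(d_0)=0$ to an exact equivalent. Its three regimes are those of the stability estimates of Bonnesen and Fuglede for the perimeter \cite{Fuglede}.

Spindles with conical tips have appeared in related problems. Zalgaller \cite{Zalgaller} proposed spindles with a belt of constant mean curvature as the longest convex bodies of $\R^3$ with given volume and surface area. Campi and Gronchi \cite{CG} solved the problem with given volume and mean width, where the belt has constant Gauss curvature. We compare each competitor with a model body having the same equatorial radius, an idea that goes back to Bonnesen \cite{Bonnesen}.

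Section~\ref{sec:lemmas} recalls the results we use and expresses $h(K)$ through the curvature of convex hypersurfaces in $K\times\R$. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. These two sections are independent.

\section{Notations and preliminary lemmas}\label{sec:lemmas}

\subsection{Convex bodies and Cheeger sets}

Our reference for convex geometry is \cite{Schneider}. The support function of $E$ is denoted by $h_E$. By mean curvature we always mean the \emph{sum} of the principal curvatures. The functionals $|\cdot|$, $P$ and $D$ are continuous for the Hausdorff distance on $\mathcal K^m$. So is $h$, because it is monotone and homogeneous. We use the following facts, valid in every dimension.

\begin{enumerate}[label=\textnormal{(F\arabic*)}]
\item\label{F1} The Cheeger set of a convex body is unique, convex and of class $C^{1,1}$ \cite[Theorem 1]{AC}.
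\item\label{F2} A convex body $C$ of class $C^{1,1}$ is its own Cheeger set if and only if its mean curvature is at most $P(C)/|C|$ almost everywhere \cite{ACC}. In particular, the Cheeger set of $K$ has mean curvature at most $h(K)$.
\item\label{F3} Steiner symmetrization, and Schwarz symmetrization about a line, preserve convexity, volume and inclusions, and do not increase the perimeter. If Steiner symmetrization in a direction $e$ preserves the perimeter of a convex body, then the body is symmetric about a hyperplane orthogonal to $e$ \cite{BF}.
\end{enumerate}

\subsection{Convex hypersurfaces in a cylinder}

We extend every $G\in C^\infty(\mathbb S^m)$ to a $1$-homogeneous function on $\R^{m+1}\setminus\{0\}$, and denote by $\cR G(\nu)$ the restriction of its Hessian at $\nu\in\mathbb S^m$ to $\nu^\perp$. Thus $\cR1=I$. A convex body $E\subset\R^{m+1}$ is called \emph{regular} if its boundary is smooth with positive Gauss curvature. In that case $\cR h_E$ is positive definite, and we set
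\[
H_G(E,\nu):=\tr\bigl(\cR G(\nu)\,(\cR h_E(\nu))^{-1}\bigr).
\]
For $G=1$, this is the mean curvature of $\partial E$ at the point with normal $\nu$. In general it is the trace of one Hessian relative to the other, both viewed as quadratic forms on $\R^{m+1}/\R\nu$. Hence, if $T$ is symmetric and invertible, the identity $h_{TE}=h_E\circ T$ gives
\begin{equation}\label{eq:inv}
H_{G\circ T}(TE,\nu)=H_G\bigl(E,T\nu/|T\nu|\bigr).
\end{equation}

The next two lemmas show in particular that $h(K)$ is the infimum of $\max H_1(E,\cdot)$ over regular bodies $E\subset K\times\R$. This is a convex counterpart of the link between Cheeger sets and graphs of constant mean curvature, which originates in the work of Giusti \cite{Giusti}.

\begin{lemma}\label{lem:lift}
Let $K\in\mathcal K^m$ and $\lambda>h(K)$. There is a regular body $E\subset K\times\R$ with $H_1(E,\cdot)\le\lambda$.
\end{lemma}

\begin{proof}
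Take a homothetic copy $K'\subset\operatorname{int}K$ with $h(K')<\lambda$, and let $Z:=K'\times[-\ell,\ell]$. Testing with the cylinder over the Cheeger set of $K'$ gives $h(Z)\le h(K')+1/\ell<\lambda$ for large $\ell$. By \ref{F1} and \ref{F2}, the Cheeger set $E_0$ of $Z$ is convex and $C^{1,1}$, with mean curvature at most $h(Z)$. It remains to smooth it.

Place the origin inside $E_0$ and let $j$ be the gauge of $E_0$. Away from the origin, $j$ is locally $C^{1,1}$ and $\nabla j\neq0$. With $a(p):=|p|^{-1}(I-|p|^{-2}p\otimes p)$, the mean curvature of its level sets is
\[
\tr\bigl(a(\nabla j)\nabla^2j\bigr)\le h(Z)/j\qquad\text{almost everywhere.}
\]
Let $j_\eps:=j*\varrho_\eps+\eps|\cdot|^2$, where $\varrho_\eps$ is a standard mollifier. This function is smooth with positive definite Hessian. Near $\partial E_0$, the gradient $\nabla j$ is continuous and $\nabla^2j$ is bounded, so that, uniformly there,
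\[
\tr\bigl(a(\nabla j_\eps)\nabla^2j_\eps\bigr)=\tr\bigl(a(\nabla j)\nabla^2j\bigr)*\varrho_\eps+o(1).
\]
The regular bodies $\{j_\eps\le1\}$ converge to $E_0$, and therefore have the required properties for small $\eps$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $K\in\mathcal K^m$, let $E\subset K\times\R$ be regular, and let $G\in C^\infty(\mathbb S^m)$ be equal to a constant $c>0$ on the equator $\{\nu_{m+1}=0\}$. If $H_G(E,\cdot)\le\lambda$, then $c\,h(K)\le\lambda$.
\end{lemma}

\begin{proof}
Let $\pr:\R^{m+1}\to\R^m$ drop the last coordinate. For small $\eps\ge0$, the function $h_E+\eps G$ is the support function of a regular body $E_\eps$, and $\pr E_\eps$ is the outer parallel body of $\pr E$ at distance $\eps c$. Cauchy's projection formula reads
\[
2|\pr E_\eps|=\int_{\mathbb S^m}|\nu_{m+1}|\det(\cR h_E+\eps\cR G)\,d\nu.
\]
Differentiating at $\eps=0$, we get
\[
2c\,P(\pr E)=\int_{\mathbb S^m}|\nu_{m+1}|\,H_G(E,\nu)\det(\cR h_E)\,d\nu\le2\lambda|\pr E|.
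\]
Since $\pr E\subset K$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}: the upper boundary}\label{sec:upper}

\subsection{Linear perturbations of the Cheeger constant}

Let $N:=(m-1)(m+2)/2$, and let $A_1,\dots,A_N$ be an orthonormal basis of the trace-free symmetric $m\times m$ matrices for the scalar product $\tr(AA')$. Then
\[
\sum_{j=1}^N(A_j)_{ab}(A_j)_{cd}=\frac12(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})-\frac1m\delta_{ab}\delta_{cd}.
\]
Consequently, for every symmetric matrix $Y$ and every unit vector $e\in\R^m$,
\begin{equation}\label{eq:casimir}
2\sum_{j=1}^NA_jYA_j=(\tr Y)I+\Bigl(1-\frac2m\Bigr)Y,\quad
\sum_{j=1}^NA_j^2=\frac NmI,\quad
\sum_{j=1}^N\langle A_je,e\rangle^2=1-\frac1m.
\end{equation}
We set $A_{N+j}:=-A_j$. A bar denotes the average over $j\in\{1,\dots,2N\}$.

\begin{proposition}[Strict subharmonicity]\label{prop:sub}
There exist $t_0,c_0>0$, depending only on $m$, such that for all $K\in\mathcal K^m$ and $0<t<t_0$,
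\[
\frac1{2N}\sum_{j=1}^{2N}h(e^{tA_j}K)\ge\Bigl(1+\frac{t^2}{6mN}-c_0t^3\Bigr)h(K).
\]
\end{proposition}

We lift each deformed body by Lemma~\ref{lem:lift}, map the lifts back into $K\times\R$, and take a Minkowski average. Alter and Caselles \cite{AC} used the convexity of the mean curvature under Minkowski addition in their proof of \ref{F1}. Here each summand carries a different anisotropy. This produces a loss of order $t^2$, which we have to show is smaller than the gain.

\begin{proof}
\textbf{Step 1. Averaging the lifts.}
Fix numbers $\lambda_j>h(e^{-tA_j}K)$, and let $E_j'\subset(e^{-tA_j}K)\times\R$ be given by Lemma~\ref{lem:lift}. Put
\[
T_j:=\operatorname{diag}(e^{tA_j},1),\qquad F_j(\nu):=|T_j\nu|,\qquad E_j:=T_jE_j'\subset K\times\R,\qquad X_j:=\lambda_j\cR h_{E_j}.
\]
By \eqref{eq:inv}, we have $\tr(\cR F_j\,X_j^{-1})\le1$ on $\mathbb S^m$. The Minkowski combination $E:=(\sum_j\lambda_j)^{-1}\sum_j\lambda_jE_j$ is regular, lies in $K\times\R$, and satisfies $\overline X=\overline\lambda\,\cR h_E$.

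For $S$ symmetric and $X$ positive definite,
\[
\tr(S^2X^{-1})=\max_Y\bigl(2\tr(SY)-\tr(Y^{\mathsf T}XY)\bigr),
\]
so the left-hand side is jointly convex in $(S,X)$. We apply this at each $\nu\in\mathbb S^m$ to the pairs $(S_j,X_j)$, where
\[
S_j:=\Bigl(1-\frac t2q_j\Bigr)(\cR F_j)^{1/2},\qquad q_j(\nu):=\langle A_j\pr\nu,\pr\nu\rangle.
\]
Since $\overline q=0$, we obtain $\tr(\overline S^{\,2}\,\overline X^{-1})\le1+\frac{t^2}4\overline{q^2}$. In other words,
\begin{equation}\label{eq:M}
\tr\bigl(M(\cR h_E)^{-1}\bigr)\le\overline\lambda,\qquad\text{where } M:=\Bigl(1+\frac{t^2}4\overline{q^2}\Bigr)^{-1}\overline S^{\,2}.
\end{equation}
The matrix field $M$ does not depend on $K$ or on the $\lambda_j$.

\medskip
\textbf{Step 2. Expansion of $M$.}
In $C^2(\mathbb S^m)$, we have
\[
F_j=1+tq_j+\frac{t^2}2w_j+O(t^3),\qquad w_j(\nu):=2|A_j\pr\nu|^2-q_j(\nu)^2.
\]
Let $J:\nu^\perp\to\R^m$ be the restriction of $\pr$, and let $B_j:=J^*A_jJ$. Differentiating the homogeneous extension of $q_j$ twice gives $\cR q_j=2B_j-q_jI$. Moreover,
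\[
(\cR F_j)^{1/2}=I+\frac t2\cR q_j+t^2\Bigl(\frac14\cR w_j-\frac18(\cR q_j)^2\Bigr)+O(t^3).
\]
The terms of order $t$ cancel in the average, so
\[
\overline S=I+\frac{t^2}{N}\sum_{j=1}^N\Bigl(\frac14\cR w_j-\frac18(\cR q_j)^2-\frac14q_j\cR q_j\Bigr)+O(t^3).
\]
Set $w:=\sum_{j=1}^Nw_j$. Since $(\cR q_j+q_jI)^2=4B_j^2$, we find, uniformly on $\mathbb S^m$,
\begin{equation}\label{eq:Mexp}
M=I+\frac{t^2}{2N}\Bigl(\cR w-2\sum_{j=1}^NB_j^2\Bigr)+O(t^3).
\end{equation}
By \eqref{eq:casimir}, the function $w$ is equal to $m-\frac1m$ on the equator.

\medskip
\textbf{Step 3. Control of the loss.}
Write $v:=\nu_{m+1}^2\in[0,1]$. We claim that
\begin{equation}\label{eq:loss}
2\sum_{j=1}^NB_j^2\le\cR G_0,\qquad\text{where } G_0:=m-\frac4{3m}-\Bigl(1-\frac2{3m}\Bigr)v.
\end{equation}
Let $e$ be the projection of $e_{m+1}$ onto $\nu^\perp$, so that $|e|^2=1-v$. Then $Q:=J^*J=I-e\otimes e$ and $\cR v=2e\otimes e-vI$. The first identity in \eqref{eq:casimir}, with $Y=JJ^*$, gives
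\[
2\sum_{j=1}^NB_j^2=(m-1+v)\,Q+\Bigl(1-\frac2m\Bigr)Q^2.
\]
Both sides of \eqref{eq:loss} are thus combinations of $I$ and $e\otimes e$. On vectors orthogonal to $e$, the right-hand side minus the left-hand side has the eigenvalue
\[
m-\frac4{3m}+\Bigl(1-\frac2{3m}\Bigr)v-\Bigl(m-\frac2m+v\Bigr)=\frac{2(1-v)}{3m}\ge0.
\]
In the direction of $e$, it has the eigenvalue
\[
m-2+\Bigl(3-\frac2m\Bigr)v-(m-1)v-\Bigl(2-\frac2m\Bigr)v^2=(1-v)\Bigl(m-2+\Bigl(2-\frac2m\Bigr)v\Bigr)\ge0.
\]
This proves \eqref{eq:loss}.

\medskip
\textbf{Step 4. Conclusion.}
By \eqref{eq:Mexp} and \eqref{eq:loss}, there is $c_0=c_0(m)$ such that $M\ge\cR G$ for small $t$, where
\[
G:=1-c_0t^3+\frac{t^2}{2N}(w-G_0).
\]
Hence $H_G(E,\cdot)\le\overline\lambda$ by \eqref{eq:M}. On the equator, $w-G_0=\frac1{3m}$. We apply Lemma~\ref{lem:proj} and let each $\lambda_j$ decrease to $h(e^{-tA_j}K)$. The family $(A_j)$ is invariant under a change of sign, so this is the stated inequality.
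\end{proof}

\subsection{Monotonicity and growth of the upper boundary}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) The bodies $e^{tA_j}K$ have the volume of $K$ and tend to $K$ as $t\to0$. Proposition~\ref{prop:sub} therefore excludes local maximizers.

Let $K\in\mathcal K_1^m$ satisfy $D(K)=x$ and $h(K)=g(x)$. For $T\in SL(m)$, set
\[
\varphi(T):=\frac1m\tr(T^{\mathsf T}T),\qquad \Theta(T):=h(TK)\,\varphi(T)^{-p},\qquad p:=\frac1{7m^2}.
\]
By \eqref{eq:casimir}, the average of $\varphi(e^{tA_j}T)$ is $(1+2t^2/m+O(t^4))\varphi(T)$. If $\Theta$ had a local maximum at $T$, Jensen's inequality would give, for small $t$,
\[
\frac1{2N}\sum_{j=1}^{2N}h(e^{tA_j}TK)\le\Bigl(1+\frac{2p}mt^2+O(t^4)\Bigr)h(TK).
\]
This contradicts Proposition~\ref{prop:sub}, because $12N=6(m^2+m-2)<7m^2$.

The set $\{T\in SL(m):D(TK)\le\lambda x\}$ is compact and contains $I$. By the above, the maximum of $\Theta$ on this set is attained at some $T$ with $D(TK)=\lambda x$. The largest singular value of $T$ is then at least $\lambda$. The arithmetic--geometric mean inequality for the other $n$ singular values yields $m\varphi(T)\ge\lambda^2+n\lambda^{-2/n}>m$. Since $\Theta(T)\ge\Theta(I)$, we conclude that $g(\lambda x)\ge h(TK)\ge\varphi(T)^pg(x)$.

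\medskip
(ii) Let $K_k\in\mathcal K_1^m$ have diameters $x_k\to+\infty$. Up to translations and a subsequence, $K_k/x_k$ converges to a convex set $K_\infty$ of diameter $1$ contained in a hyperplane. The continuity of the surface area and the isodiametric inequality in $\R^n$ give
\[
\frac{h(K_k)}{x_k^n}\le\frac{P(K_k)}{x_k^n}\longrightarrow2\mathcal H^n(K_\infty)\le\frac{\omega_n}{2^{n-1}}.
\]
Conversely, intersect a ball of diameter $x$ with a centered slab, whose width $\ell$ is chosen so that the volume is $1$. Then $\ell\sim2^n/(\omega_nx^n)$ as $x\to+\infty$. Slicing across the slab shows that its subsets satisfy $P\ge2|\cdot|/\ell$. Thus $g(x)\ge2/\ell$, which proves the first statement.

For the second one, let $Y\ne0$ be a spherical harmonic of degree $3$ on $\mathbb S^{m-1}$. For small $\eps$, the function $1+\eps Y$ is the support function of a body $K^\eps$ of constant width $2$. Its mean curvature tends uniformly to $m-1$, while $P(K^\eps)/|K^\eps|\to m$. By \ref{F2}, $h(K^\eps)=P(K^\eps)/|K^\eps|$. The multilinearity of mixed volumes gives
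\[
\frac{|K^\eps|}{\omega_m}=1-\frac m2c\,\eps^2+O(\eps^3),\qquad
\frac{P(K^\eps)}{m\omega_m}=1-\frac{m-2}2c\,\eps^2+O(\eps^3),
\]
where $c>0$ is the mean value of $|\nabla Y|^2-nY^2$. After rescaling to unit volume, both $D/d_0$ and $h/h_0$ equal $1+c\,\eps^2/2+O(\eps^3)$. These diameters fill a right neighborhood of $d_0$, and the statement follows.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}: the lower boundary}\label{sec:lower}

\subsection{An inequality for bodies of revolution}

In addition to \eqref{eq:u}, we set
\[
a:=\theta z,\qquad \mu:=n(1-a),\qquad b:=ns(1-\theta)\rho^{n-1}=\frac{s^n}n(z^{1-n}-z),\qquad \kappa:=\frac{\omega_n\rho^n}m,
\]
\[
\phi(r):=nr^{n-1}(u(r)-r)+\mu r^n-b,\qquad \Lambda(s,z):=2n\omega_n\int_0^Rr^{n-1}\sqrt{1-u^2}\,dr.
\]
The numbers $\mu$ and $b$ are positive for $z<1$. They will serve as multipliers for the volume and the diameter. Direct differentiation gives
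\begin{equation}\label{eq:mub}
\partial_z\mu=-\frac mn(n-1+z^n)<0,\qquad \omega_n\,\partial_zb=\kappa\,\partial_z\mu.
\end{equation}
Note also that $u(r)\le zr$ for $r\ge\rho$. Hence, if $z<1$, then $u(r)<r$ for all $r>s$, and $R>1$.

\begin{lemma}\label{lem:phi}
Let $z<1$. Then $\phi=0$ on $[\rho,+\infty)$ and $\int_0^\rho\phi\,dr=0$. There is $r_0\in(0,\rho)$ such that $\phi<0$ on $(0,r_0)$ and $\phi>0$ on $(r_0,\rho)$. Moreover, $\omega_nb<\mu\kappa$.
\end{lemma}

\begin{proof}
We have $\phi=nr^{n-1}u-(nar^n+b)$, which vanishes for $r\ge\rho$ by \eqref{eq:u}. Next,
\[
\int_0^\rho nr^{n-1}u\,dr=s\rho^n\,\frac{m-z^n}m,\qquad
\int_0^\rho(nar^n+b)\,dr=s\rho^n\,\frac{n+n^2(1-\theta)}m,
\]
and these numbers agree by the choice of $\theta$. On $[0,s]$, the function $\phi=\mu r^n-b$ is strictly increasing. On $(s,\rho)$, its derivative $nr^{n-2}((n-1)s-nar)$ can only change sign from positive to negative. Together with $\phi(0)<0=\phi(\rho)$ and $\int_0^\rho\phi\,dr=0$, this gives $r_0$. Finally, $\int_0^\rho(\mu r^n-b)\,dr=\int_0^\rho nr^{n-1}(r-u)\,dr>0$, which is the last assertion.
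\end{proof}

\begin{lemma}[Calibration]\label{lem:cal}
Let $s,z\in(0,1)$, and let $C$ be a convex body of revolution about the $\xi$-axis with largest radius $R(s,z)$. Let $\Sigma$ be a segment of the axis, of length $\ell$, containing all the points of $C$ on the axis, and set $K:=\conv(C\cup\Sigma)$. Then
\[
P(C)-n|C|+\mu|K|-\omega_nb\,\ell\ge\Lambda(s,z).
\]
Equality holds for $(C,K)=(C_{s,z},K_{s,z})$. If $\ell=L(s,z)$, it holds only for translates of this pair.
\end{lemma}

\begin{proof}
Translate so that the section of $C$ at $\xi=0$ has radius $R$. We show that each of the half-spaces $\{\pm\xi\ge0\}$ contributes at least $\Lambda/2$.

In $\{\xi\ge0\}$, the two bodies are given by $\xi\le c(|\xi'|)$ and $\xi\le k(|\xi'|)$, where $c\le k$ are continuous, concave and nonincreasing on $[0,R]$. By the definition of $K$, there is $r_*\in[0,R]$ such that $k$ is affine on $[0,r_*]$ and $k=c$ on $[r_*,R]$. On $[0,r_*]$, the function $k-c$ is convex, nonnegative and vanishes at $r_*$, so it is nonincreasing. Thus $\hat\tau:=-c'$ and $\hat\sigma:=-k'$ satisfy $\hat\tau\le\hat\sigma$, and $\hat\sigma$ is nondecreasing.

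Set $e:=c(R)=k(R)\ge0$. This half contributes
\[
\int_0^Rnr^{n-1}\sqrt{1+\hat\tau^2}\,dr+nR^{n-1}e,\qquad
\int_0^Rr^n\hat\tau\,dr+R^ne,\qquad
\int_0^Rr^n\hat\sigma\,dr+R^ne
\]
to $P(C)/\omega_n$, $|C|/\omega_n$ and $|K|/\omega_n$ respectively, and $\int_0^R\hat\sigma\,dr+e$ to $\ell$. In the combination under study, the coefficient of $e$ is $\omega_n\phi(R)=0$. The contribution of the half, minus $\Lambda/2$, is therefore $\omega_n$ times
\begin{multline*}
\int_0^Rnr^{n-1}\Bigl(\sqrt{1+\hat\tau^2}-u\hat\tau-\sqrt{1-u^2}\Bigr)dr\\
+\int_0^Rnr^{n-1}(r-u)(\hat\sigma-\hat\tau)\,dr
+\int_0^\rho\phi\,\bigl(\hat\sigma-\hat\sigma(r_0)\bigr)\,dr.
\end{multline*}
The first integrand is nonnegative by the Cauchy--Schwarz inequality, the second because $u\le r$, and the third by Lemma~\ref{lem:phi}.

All three vanish exactly when $\hat\tau=\tau$, $\hat\sigma=\hat\tau$ on $(s,R)$, and $\hat\sigma$ is constant on $(0,\rho)$. Since $s<\rho$, this means that $(\hat\tau,\hat\sigma)=(\tau,\sigma)$. If this holds in both halves and $\ell=L(s,z)$, then $e=0$ in both halves.
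\end{proof}

\subsection{Study of the model bodies}

Let $\Psi(s,z):=P(C_{s,z})-n|C_{s,z}|$, which is $2n\omega_n$ times the integral in \eqref{eq:z}. By the equality case of Lemma~\ref{lem:cal},
\begin{equation}\label{eq:Psi}
\Psi=\Lambda-\mu V+\omega_nbL.
\end{equation}
Write $S_\theta(y):=\theta y+(1-\theta)y^{1-n}$, so that $u(r)=sS_\theta(r/\rho)$ on the belt. Since $n\theta>n-1$, we have
\begin{equation}\label{eq:Sprime}
S_\theta'(y)=\theta-(n-1)(1-\theta)y^{-n}>\theta(1-y^{-n})\ge0\qquad\text{for }y\ge1.
\end{equation}
We may thus use $\alpha=\arcsin u$ as the variable of integration on the belt. This removes the singularity at $r=R$ and shows that $R,L,V,\Lambda,\Psi$ are smooth on $(0,1)\times(0,1]$.

\begin{lemma}\label{lem:diff}
On $(0,1)^2$, one has $d\Lambda=V\,d\mu-\omega_nL\,db$ and $d\Psi=-\mu\,dV+\omega_nb\,dL$.
\end{lemma}

\begin{proof}
Let a dot denote $\partial_s$ or $\partial_z$ at fixed $r$. The integrand of $\Lambda$ is continuous and vanishes at $r=R$. Its derivative is $O((R-r)^{-1/2})$, locally uniformly in the parameters. Hence no boundary term appears, and
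\[
\dot\Lambda=-2\omega_n\int_0^Rnr^{n-1}\dot u\,\tau\,dr=-2\omega_n\int_0^R\bigl(\dot\phi-\dot\mu r^n+\dot b\bigr)\sigma\,dr.
\]
We could replace $\tau$ by $\sigma$ because $\dot u=0$ on $(0,s)$. By Lemma~\ref{lem:phi}, $\dot\phi$ vanishes on $(\rho,R)$ and has zero integral on $(0,\rho)$, where $\sigma$ is constant. This gives the first identity. The second follows from \eqref{eq:Psi}.
\end{proof}

\begin{lemma}\label{lem:mono}
The function $U:=V-\kappa L$ is positive, and $\partial_zU$, $\partial_zL$, $\partial_z\kappa$ are negative.
\end{lemma}

\begin{proof}
For $1\le w<1/s$, let $y=y(\theta,w)\ge1$ solve $S_\theta(y)=w$. Put $Z:=S'_\theta(y)$ and $t(w):=sw/\sqrt{1-s^2w^2}$. The cones contribute nothing to $U$, and the substitution $r=\rho y$ on the belt gives
\[
L=2\rho\Bigl(t(1)+\int_1^{1/s}\frac{t(w)}{Z}\,dw\Bigr),\qquad
U=2\omega_n\rho^m\int_1^{1/s}\Bigl(y^n-\frac1m\Bigr)\frac{t(w)}{Z}\,dw>0.
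\]
Since $\partial_z\rho<0<\partial_z\theta$, it suffices to check that $\partial_\theta y\le0\le\partial_\theta Z$ at fixed $w$. By \eqref{eq:Sprime},
\[
0\le-\partial_\theta y=\frac{y(1-y^{-n})}{S'_\theta(y)}\le\frac y\theta.
\]
Moreover, $Z=n\theta-(n-1)w/y$ and $w\le y$. Therefore
\[
\partial_\theta Z=n+(n-1)\frac w{y^2}\,\partial_\theta y\ge n-\frac{n-1}\theta>0.\qedhere
\]
\end{proof}

We can now solve \eqref{eq:z}. By Lemmas~\ref{lem:phi}, \ref{lem:diff} and~\ref{lem:mono},
\[
\partial_z\Psi=-\mu\,\partial_zU-\mu L\,\partial_z\kappa+(\omega_nb-\mu\kappa)\,\partial_zL>0\qquad\text{for }z<1.
\]
The body $C_{s,1}$ is the unit ball, so $\Psi(s,1)=\omega_m>0$. As $z\to0$, the body $C_{s,z}$ contains a frustum of fixed slope with radii $s$ and $\rho\to+\infty$, so its inradius tends to infinity. For a convex body, $P/|\cdot|$ is at most $m$ divided by the inradius. Hence $\Psi(s,z)<0$ for small $z$. It follows that $\Psi(s,\cdot)$ has a unique zero $z(s)\in(0,1)$, which is a smooth function of $s$.

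\subsection{Identification of the minimizers}

\begin{proposition}\label{prop:opt}
Let $s\in(0,1)$. Then $h(K_s)=n$ and $D(K_s)=L_s$. Every $K\in\mathcal K^m$ with
\[
h(K)\le n,\qquad |K|\le V_s,\qquad D(K)\ge L_s
\]
is congruent to $K_s$.
\end{proposition}

\begin{proof}
The parameter $s$ is fixed, and we omit it from the arguments of $R,\Lambda,V,L$ and the related functions. We write $z=z(s)$.

\medskip
\textbf{Step 1. Symmetrization.}
Let $K$ be as in the statement and let $C$ be its Cheeger set. Place a diametral segment $\Sigma$ of $K$ on the $\xi$-axis, so that $\Sigma$ is also the projection of $K$ onto the axis. Let $C^*\subset K^*$ be the Schwarz symmetrals about this axis, and let $\hat K:=\conv(C^*\cup\Sigma)\subset K^*$. By \ref{F1} and \ref{F3},
\begin{equation}\label{eq:chain}
P(C^*)\le P(C)=h(K)|C|\le n|C^*|,\qquad |\hat K|\le|K|\le V_s,\qquad D(K)\ge L_s.
\end{equation}
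Let $R^*$ be the largest radius of $C^*$. The divergence theorem for the field $(0,\xi')/R^*$ gives $n|C^*|/R^*<P(C^*)$, so $R^*>1$. Since $R(1)=1$ and $R(\zeta)\to+\infty$ as $\zeta\to0$, there is $z'\in(0,1)$ with $R(z')=R^*$. Define
\[
\Gamma(\zeta):=\Lambda(\zeta)-\mu(\zeta)V_s+\omega_nb(\zeta)L_s.
\]
Lemma~\ref{lem:cal}, applied to $(C^*,\hat K)$ with the parameters $(s,z')$, and \eqref{eq:chain} yield $\Gamma(z')\le0$.

\medskip
\textbf{Step 2. The radii agree.}
We have $\Gamma(z)=\Psi(z)=0$. By Lemma~\ref{lem:diff} and \eqref{eq:mub},
\begin{align*}
\Gamma'(\zeta)&=\mu'(\zeta)\bigl[V(\zeta)-V_s-\kappa(\zeta)(L(\zeta)-L_s)\bigr]\\
&=\mu'(\zeta)\bigl[U(\zeta)-U(z)+(\kappa(\zeta)-\kappa(z))L_s\bigr].
\end{align*}
By Lemma~\ref{lem:mono} and $\mu'<0$, this has the sign of $\zeta-z$. Hence $\Gamma(\zeta)>0$ for $\zeta\ne z$, and so $z'=z$.

Since $\mu,b>0$, equality must hold throughout \eqref{eq:chain} and in Lemma~\ref{lem:cal}. Thus $h(K)=n$, $D(K)=L_s$ and, after a translation along the axis, $C^*=C_{s,z}$ and $K^*=\hat K=K_s$. The body $K_s$ itself satisfies the hypotheses, because it contains $C_{s,z}$ and $\Psi(z)=0$. This proves the first assertion.

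\medskip
\textbf{Step 3. Uniqueness.}
Let $e$ be a direction orthogonal to the axis. The Steiner symmetral of $C$ in the direction $e$ has Schwarz symmetral $C^*$, so its perimeter lies between $P(C^*)$ and $P(C)$, which are equal. By \ref{F3}, $C$ is symmetric about the hyperplane orthogonal to $e$ through its centroid. As $e$ is arbitrary, $C=C_{s,z}+v$ for some vector $v$ orthogonal to the axis.

In the slab $\{|\xi|<\int_s^R\tau\,dr\}$, the bodies $C^*$ and $K^*$ coincide. There, the sections of $C\subset K$ have equal measures, so they coincide as well. Hence the tangent hyperplanes of $C$ at boundary points in this slab support $K$. The slab contains the belt and, since $\rho>s$, a frustum of each cone. The corresponding half-spaces therefore have intersection $K_s+v$. Thus $K\subset K_s+v$, and the two bodies are equal because they have the same volume.
\end{proof}

After rescaling, Proposition~\ref{prop:opt} says that $f(x(s))=nV_s^{1/m}$, and that $V_s^{-1/m}K_s$ is the only minimizer up to rigid motions. To see that every diameter is reached, we study the ends of the family.

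\subsection{Behavior near the ball and at infinity}

In this subsection $z=z(s)$. Let $\tilde L:=aL_s$ and $\tilde V:=a^mV_s$ be the length and the volume of $aK_s$, and set
\[
\eta:=\frac{1-\theta}\theta,\qquad \eps:=\eta\,(\theta s)^n\le s^n.
\]

\begin{lemma}\label{lem:exp}
As $s\to0$, one has $\tilde V=\omega_m+O(s^n)$, and $\tilde V=\pi-4\eps+O(s^3)$ if $n=1$. Moreover,
\[
\frac{\tilde L}2-1=\begin{cases}
O(s^2),&n=1,\\
\eps\log(1/s)+O(s^2),&n=2,\\
(\theta s)^2\bigl(\frac12+\frac{n-1}{n-2}\eta\bigr)+o(s^2),&n\ge3.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\alpha_0:=\arcsin s$. The profile of $aK_s$ has slope $\tan\alpha_0$ for $r\le\theta s$. For $\theta s\le r\le aR$ it has slope $\tan\alpha$, where $\sin\alpha=r+\eps r^{1-n}$. In particular, $1-s\le aR\le1$. On this interval,
\[
\tan\alpha\,dr=\sin\alpha\,d\alpha+(n-1)\,\eps\, r^{-n}\tan\alpha\,dr.
\]
Therefore, with $J:=\int_{\theta s}^{aR}r^{-n}\tan\alpha\,dr$,
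\begin{align*}
\frac{\tilde L}2&=\theta s\tan\alpha_0+\cos\alpha_0+(n-1)\eps J=1+\Bigl(\theta-\frac12\Bigr)s^2+(n-1)\eps J+O(s^4),\\
\frac{\tilde V}{2\omega_n}&=\frac{(\theta s)^m}m\tan\alpha_0+\int_{\alpha_0}^{\pi/2}r^n\sin\alpha\,d\alpha+(n-1)\eps\int_{\theta s}^{aR}\tan\alpha\,dr.
\end{align*}
If $n=1$, then $r=\sin\alpha-\eps$ and both expansions follow.

Let $n\ge2$. Then $\theta\ge3/4$ and $\eps r^{-n}\le\eta\le1/(n^2-1)$. Hence $r\le\sin\alpha\le2r$, $\tan\alpha\,dr\le2\sin\alpha\,d\alpha$ and $r^n=\sin^n\alpha+O(\eps)$. Since $2\omega_n\int_0^{\pi/2}\sin^m\alpha\,d\alpha=\omega_m$, we get the estimate of $\tilde V$. From $0\le\tan\alpha-\sin\alpha\le\sin^2\alpha\tan\alpha$ we also get
\[
J=\int_{\theta s}^{aR}\bigl(r^{1-n}+\eps r^{1-2n}\bigr)dr+O\Bigl(\int_{\alpha_0}^{\pi/2}\sin^{3-n}\alpha\,d\alpha\Bigr).
\]
For $n=2$, this is $\log(1/s)+O(1)$. For $n\ge3$, it gives
\[
(n-1)\eps J=(\theta s)^2\Bigl(\frac{n-1}{n-2}\eta+\frac{\eta^2}2\Bigr)+o(s^2),
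\]
and we conclude with the identity $\theta-\frac12+\frac12\theta^2\eta^2=\frac12\theta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) The map $s\mapsto x(s)$ is continuous. It is injective by the uniqueness of minimizers, since the opening of the cones determines $s$. By Lemma~\ref{lem:exp}, $x(s)\to d_0$ as $s\to0$. From $V_s\le\omega_nR^nL_s$ and $L_s\ge2R\,\tau(s)$, we get
\[
x(s)^m\ge\frac1{\omega_n}\Bigl(\frac{2s}{\sqrt{1-s^2}}\Bigr)^n\longrightarrow+\infty\qquad\text{as }s\to1.
\]
Together with Proposition~\ref{prop:opt}, this proves (i).

\medskip
(ii) Along the curve $z=z(s)$, Lemma~\ref{lem:diff} gives $\mu\,dV=\omega_nb\,dL$. We write this as
\[
d\log V_s=\chi\,d\log L_s,\qquad \chi:=\frac{\omega_nbL_s}{\mu V_s}.
\]
Since $\omega_nb<\mu\kappa$ and $\kappa L_s<V_s$, we have $0<\chi<1$. By (i),
\[
d\log f(x(s))=\frac\chi m\,d\log L_s=\frac{\chi}{m-\chi}\,d\log x(s).
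\]
We integrate this relation, recalling that $\chi$ is continuous and that $x(s)$ is smooth and strictly increasing. It follows that $f$ is $C^1$ on $(d_0,+\infty)$, with
\begin{equation}\label{eq:slope}
\frac{xf'(x)}{f(x)}=\frac\chi{m-\chi}\in\Bigl(0,\frac1n\Bigr)\qquad\text{at }x=x(s).
\end{equation}
In particular, $f(x)^n/x$ is strictly decreasing. We shall see in (iii) that $\chi\to0$ as $s\to0$, so $f$ is $C^1$ up to $d_0$.

The body $K_s$ contains a double cone of length $L_s$ and radius $R>1$. Hence $f(x)^n/x=n^nV_s/L_s>n^n\omega_n/m$. Conversely, fix $R'>1$ and let $K$ be a double cone of radius $R'$ and length $\ell\to+\infty$. It contains cylinders of radius $(1+R')/2$ whose length tends to infinity, so $h(K)\le n$ for large $\ell$. At $x=D(K)|K|^{-1/m}$ we then have
\[
\frac{f(x)^n}x\le\frac{h(K)^n|K|}{D(K)}\le\frac{n^n\omega_n(R')^n}m.
\]
Letting $R'\to1$ identifies the limit.

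\medskip
(iii) Let $s\to0$. By Blaschke's selection theorem and the equality case of the isodiametric inequality, the minimizers tend to the ball. Thus $f(x(s))=n\tilde V^{1/m}/a$ tends to $h_0$, which means that $a\to n/m$. Since $a=(z^m+(n^2-1)z)/n^2$ is increasing in $z$, we get $z\to z_*$ and $\eta\to\eta_*>0$. In particular, $\eps$ is of exact order $s^n$. As $b=n\eps a^{1-n}$, we have
\[
\chi=\omega_n\,\eps\,\frac a{1-a}\,\frac{\tilde L}{\tilde V}\sim\frac{2n\omega_n}{\omega_m}\,\eps.
\]
Let $\delta:=x(s)/d_0-1=\frac12\tilde L\,(\tilde V/\omega_m)^{-1/m}-1$. By Lemma~\ref{lem:exp}, in the cases $n=1$, $n=2$ and $n\ge3$ respectively,
\[
\delta\sim\frac{2\eps}\pi,\qquad
\delta\sim\frac\eps2\log\frac1\eps,\qquad
\delta\sim\Bigl(\frac\eps{\eta_*}\Bigr)^{2/n}\Bigl(\frac12+\frac{n-1}{n-2}\eta_*\Bigr).
\]
By \eqref{eq:slope}, in the same three cases, $xf'(x)/f(x)$ is equivalent to
\[
\delta,\qquad \frac{2\delta}{\log(1/\delta)},\qquad \frac{m+1}2\,\gamma_m\,\delta^{n/2}.
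\]
Integration from $\delta=0$ completes the proof.
\end{proof}

\begin{remark}
For $m=2$, all the integrals are elementary. With $s=\cos\beta$ and $k=1/z$,
\[
L=2k^2\sin\beta+2k\cos\beta\cot\beta,\qquad
V=2k^4\beta+k^3(2-k)\sin2\beta+2k^2\cos^2\beta\cot\beta,
\]
and \eqref{eq:z} becomes $V=\pi+(4k^2-2)\beta+(4k-2)\cot\beta$. For each $\beta\in(0,\pi/2)$, this quartic equation has exactly one root $k>1$. The lower boundary of $\mathcal D_2$ consists of $(d_0,h_0)$ and the points $(L/\sqrt V,\sqrt V)$.
\end{remark}

\end{document}
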